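# How many timepoints can incremental effects handle? Sharp minimax limits in the saturated model

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental interventions multiply the odds of treatment by a factor $\delta$ at each of $T$ timepoints. For fixed $T$, their effects can be estimated at root-$n$ rates without positivity or parametric assumptions. We determine how far this extends when $T$ grows. Our model has binary treatments, an outcome in $[0,1]$, covariates with a fixed number $k$ of values per timepoint, and unknown, unrestricted propensity scores. First, we find the minimax absolute error up to an additive $o(1)$, uniformly over all $T$ and over $\delta$ in compact subsets of $(0,\infty)$. For fixed $\delta\ne1$ the error rises from $0$ to $1/2$ along a Gaussian profile centered at $\log n=\kappa T$, where $\kappa$ is a maximal cross-entropy. Since $e^\kappa>2k$, uniform consistency needs exponentially more subjects than there are histories. Second, for fixed $\delta\neq1$ we find the exact exponent of the minimax error when $\log n$ is proportional to $T$. This locates a second, larger threshold, beyond which the worst-case efficiency bound gives the correct exponent. One explicit estimator attains both results.

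## 1 Introduction

Longitudinal causal inference is hard because the number of treatment trajectories grows exponentially with the number of timepoints $T$. Kennedy (2019) proposed incremental propensity score interventions partly in response to this problem. Their effects need no positivity assumption and form a single curve $\psi(\delta)$ for any $T$. Under rate conditions on nuisance estimators, he showed that this curve can be estimated efficiently without parametric models. His asymptotic theory holds $T$ fixed, and so leaves open how many timepoints a sample of size $n$ can support.

Later work has approached this question through variances. Kim, Kennedy and Naimi (2021) showed that, with constant known propensity scores, weighted estimators of incremental effects have near-exponentially smaller variance than those of static effects. Kallus and Uehara (2020) gave conditions under which the efficiency bound still grows exponentially in $T$ in non-Markov models. The base of this exponential tends to one as $\delta\to1$, which suggests that mild interventions remain estimable over long studies.

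Minimax lower bounds are available in neighboring problems. Schindl, Shen and Kennedy (2024) and Huang et al. (2026) treat incremental effects of continuous exposures at one timepoint. Zeng et al. (2024) find the rate for the average treatment effect with many discrete covariate values, up to logarithms. Jajoo (2026) proves exponential hardness for evaluating a known policy in a partially observed process. When importance weights are known, the sample size needed for importance sampling is governed by a Kullback–Leibler divergence (Chatterjee and Diaconis, 2018). As far as we know, none of this work determines the minimax risk of an incremental effect when $T$ grows and the propensity scores, which define the intervention, are unknown.

In this paper we solve that problem in the saturated model, with outcomes in $[0,1]$ and $k$-valued covariates. Uniformly over $T$ and over $\delta$ in compact sets, the minimax absolute error is
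$$
\mathbb E\,\Phi\Big(\tfrac12|\log\delta|\sqrt{(T-\tau)_+}\Big)-\tfrac12+o(1),
$$
where $\tau$ is an explicit Gaussian variable with mean of order $\log n$. We also find the exact rate exponent for fixed $\delta\ne1$ when $\log n$ is proportional to $T$.

The answers differ sharply from what variances predict. With no covariates and $\delta=2$, the worst-case efficiency bound grows like $1.125^T$. Yet uniform consistency requires about $2.12^T$ subjects, and the efficiency bound gives the right rate exponent only from about $7.3^T$ subjects onward.

## 2 Notation & Setup

We observe $n$ independent copies of
$$Z=(X_1,A_1,\dots,X_T,A_T,Y)\sim P,$$
with $X_t\in\{1,\dots,k\}$, $A_t\in\{0,1\}$ and $Y\in[0,1]$. The integer $k$ is fixed, and $k=1$ means there are no covariates. The saturated model $\mathcal P_T$ contains all such distributions.

Let $H_t=(\overline X_t,\overline A_{t-1})$ and $G_t=(H_t,A_t)$ be the histories just before and just after treatment $t$. We write $P(h)$ for the probability of a history, and $\pi_t(h)=P(A_t=1\mid H_t=h)$ for the propensity score. Sums over histories include only those of positive probability.

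The incremental intervention replaces each propensity score $\pi$ by
$$q(\pi)=\frac{\delta\pi}{\delta\pi+1-\pi}.$$
It produces the law $Q$ with $dQ=W_T\,dP$, where
$$W_t=\prod_{j=1}^t\frac{\delta A_j+1-A_j}{\delta\pi_j(H_j)+1-\pi_j(H_j)} .$$
Our target is $\psi_P(\delta)=\mathbb E_Q(Y)$. Under consistency and exchangeability, this is the mean counterfactual outcome under the intervention (Kennedy, 2019, Theorem 1). We study
$$R(n,T,\delta)=\inf_{\hat\psi}\sup_{P\in\mathcal P_T}\mathbb E_P|\hat\psi-\psi_P(\delta)|.$$
The constant estimator $1/2$ shows that $R\le1/2$.

Throughout, $\mathcal D\subset(0,\infty)$ is a fixed compact interval, $\theta=|\log\delta|$, $\ell=\log n$, and $\Phi$ is the standard normal distribution function. For Bernoulli parameters $f$ and $\pi$, we write $\mathrm{KL}(f\|\pi)$ for the divergence and
$$\mathrm{CE}(f,\pi)=-f\log\pi-(1-f)\log(1-\pi)$$
for the cross-entropy.

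## 3 Minimax Theory

In this section we first give the limiting minimax risk. We then give its rate of decay in the region where it vanishes. All proofs are in the Appendix.

### 3.1 Exact Risk

A propensity score can be learned at a history only if that history has probability at least about $1/n$. What matters, therefore, is how quickly a trajectory drawn from $Q$ becomes rare under $P$. The fastest possible mean rate is
$$\kappa=\kappa(\delta)=\log k+\max_{0<\pi<1}\mathrm{CE}\{q(\pi),\pi\}.$$
The maximizer $\pi^*$ is unique, and
$$\log\{k(\delta^{1/2}+\delta^{-1/2})\}\le\kappa\le\log(2k)+\theta^2/8. \tag{1}$$
Put $q^*=q(\pi^*)$ and $\nu^2=q^*(1-q^*)(\operatorname{logit}\pi^*)^2$. Define
$$F(r)=\Phi(\theta\sqrt r/2)-\tfrac12,\qquad \rho(n,T,\delta)=\mathbb E\,F\{(T-\tau)_+\},\qquad \tau\sim N\Big(\frac{\ell}{\kappa},\frac{\nu^2\ell}{\kappa^3}\Big).$$

**Theorem 1.** *For fixed $k$ and $\mathcal D$, as $n\to\infty$,*
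$$\sup_{T\ge1}\ \sup_{\delta\in\mathcal D}\ |R(n,T,\delta)-\rho(n,T,\delta)|\to0 .$$

In the worst case, $\tau$ is the number of timepoints at which the intervention can be learned. The term $F(r)$ is the error caused by the remaining $r$ timepoints.

**Corollary 1.** *Fix $\delta\ne1$. If $n\to\infty$ and $(T-\ell/\kappa)/(\nu\sqrt{\ell/\kappa^3})\to z\in[-\infty,\infty]$, then $R(n,T,\delta)\to\Phi(z)/2$.*

The threshold for consistency is thus $n\approx e^{\kappa T}$. By (1), this exceeds the number $(2k)^T$ of complete histories by an exponential factor, for every fixed $\delta\neq1$. Well below the threshold, no estimator has asymptotically smaller worst-case risk than the constant $1/2$.

The next corollary covers interventions that become milder as $n$ grows.

**Corollary 2.** *If $\theta=o\{(\log n)^{-1/4}\}$, then uniformly in $T$,*
$$R(n,T,\delta)=\Phi\Big(\tfrac{\theta}{2}\sqrt{(T-\log_{2k}n)_+}\Big)-\tfrac12+o(1).$$

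The lower bound in Theorem 1 gives each rare history its own hidden propensity score. The outcome records whether the subject was later treated more often than that score predicts. Reversing this outcome reverses the effect, but cannot be detected from one subject per history.

Exponentially many histories are sampled more than once, however, and those repeats would reveal the direction. We cancel this evidence using a small number of more probable histories with opposite signs. That step is a form of moment matching, in the tradition of Lepski, Nemirovski and Spokoiny (1999), Jiao et al. (2015), Wu and Yang (2016) and Zeng et al. (2024). Our construction loses only $o(1)$ of the separation, which yields the exact constant. The Gaussian window parallels second-order asymptotics in information theory (Polyanskiy, Poor and Verdú, 2010).

### 3.2 Rates & the Efficiency Bound

Let $V=(1+\delta)^2/(4\delta)$. This is the largest second moment of a one-step weight, attained at $\pi=1/(1+\delta)$, so $\mathbb E_PW_t^2\le V^t$.

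The uncentered efficient influence function of Kennedy (2019, Theorem 2) is a sum of $T+1$ terms, each bounded by a constant times some $W_t$. Its variance is therefore $O(T^2V^T)$. The variance equals $V^T/4$ when all propensity scores are $1/(1+\delta)$ and $Y$ is an independent fair coin. Efficiency theory thus predicts a worst-case error of $(V^T/n)^{1/2}$, up to a polynomial factor in $T$.

To state the true rate, fix $\delta\ne1$ and define
$$\Lambda(\lambda)=\lambda\log k+\sup_{0<\pi<1}\log\frac{\delta\pi^{1-\lambda}+(1-\pi)^{1-\lambda}}{\delta\pi+1-\pi},\qquad 0\le\lambda\le1,$$
$$\Lambda^*(s)=\sup_{0\le\lambda\le1}\{\lambda s-\Lambda(\lambda)\},\qquad s^*=\inf_{1/2<\lambda\le1}\frac{2\Lambda(\lambda)-\log V}{2\lambda-1}.$$

**Theorem 2.** *Fix $k$ and $\delta\ne1$. If $T\to\infty$ and $(\log n)/T\to s\in(0,\infty)$, then*
$$-\frac1T\log R(n,T,\delta)\to\alpha(s)=\begin{cases}0,&s\le\kappa,\\ \Lambda^*(s)>0,&\kappa<s\le s^*,\\ (s-\log V)/2,&s>s^*.\end{cases}$$
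*Here $\max(\kappa,\log V)<s^*\le\theta+\log(4k^2)$. If in addition $V<e^\kappa$, then $\alpha(s)<(s-\log V)/2$ for all $s\in(\log V,s^*)$.*

By (1), the condition $V<e^\kappa$ holds whenever $1/13\le\delta\le13$. For these $\delta\neq1$ there is an exponentially wide range of sample sizes in which the efficiency bound predicts a vanishing error, while the worst-case error of every estimator is exponentially larger than predicted.

The failure of consistency does not depend on extreme propensity scores or complicated outcomes.

**Proposition 1.** *Fix $\delta\ne1$ and an open interval $\Pi\subset(0,1)$ containing $\pi^*$. If $T\to\infty$ and $(\log n)/T\to s\in(0,\kappa)$, then the minimax risk is bounded away from zero even in the submodel where all propensity scores lie in $\Pi$ and $Y=A_T$.*

## 4 Estimation & Inference

### 4.1 A Simple Estimator

In long studies, the treatments and covariates turn out to be of no help in the worst case. Let $\bar Y$ be the sample mean of the outcomes.

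**Proposition 2.** *If $n\to\infty$ and $T/\log n\to\infty$, then uniformly over $\delta\in\mathcal D$ we have $R(n,T,\delta)=F(T)+o(1)$. This risk is attained, up to $o(1)$, by*
$$\tfrac12+e^{-\theta^2T/8}(\bar Y-\tfrac12).$$

For example, when $\theta=h/\sqrt T$ the limiting risk is $\Phi(h/2)-1/2$. With known propensity scores the same target is estimable at the root-$n$ rate, since $V^T$ stays bounded.

### 4.2 Proposed Estimator

Our general estimator applies the intervention for as long as a subject's history has been seen often enough. It replaces the rest of the weight by a constant. Reverting to the observed policy at low counts is an idea also used in safe policy improvement (Laroche, Trichelair and Tachet des Combes, 2019).

**Algorithm 1.** Set $n_1=\lfloor n/2\rfloor$, $n_0=\ell^6$ and $m=\lceil3\ell\rceil$.

1. For each value $h$ of $H_t$, let $N(h)$ count the subjects among the first $n_1$ who have that history. Let $\hat\pi_t(h)$ be the fraction of them who are treated at time $t$.
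2. For each remaining subject, let $J$ be the largest $t\le T\wedge m$ with $N(H_t)\ge n_0$, or zero if there is none.
3. Compute $\hat W$ by substituting $\hat\pi$ for $\pi$ in $W_J$.
4. Let $c_r=e^{-\theta^2r/8}$ if $\theta\le\ell^{-1/8}$, and $c_r=1(r=0)$ otherwise.
5. With $\mathbb P_n$ the average over the remaining subjects, return
$$\hat\psi(\delta)=\tfrac12+\mathbb P_n\{\hat W c_{T-J}(Y-\tfrac12)\}.$$

**Theorem 3.** *(a) For fixed $k$ and $\mathcal D$, as $n\to\infty$,*
$$\sup_{T\ge1}\sup_{P\in\mathcal P_T}\mathbb E_P\sup_{\delta\in\mathcal D}\big\{|\hat\psi(\delta)-\psi_P(\delta)|-\rho(n,T,\delta)\big\}_+\to0.$$
*(b) Under the conditions of Theorem 2, $\sup_{P\in\mathcal P_T}\mathbb E_P|\hat\psi(\delta)-\psi_P(\delta)|\le e^{-T\alpha(s)+o(T)}$.*

By part (a) and Markov's inequality, there is a deterministic sequence $\epsilon_n\to0$ such that the band $\hat\psi(\delta)\pm\{\rho(n,T,\delta)+\epsilon_n\}$ covers the whole curve with probability tending to one. This holds uniformly over $T$ and $P$.

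## 5 Illustration

Suppose there are no covariates and the odds of treatment are doubled. Numerical evaluation gives $\pi^*\approx0.339$, $\kappa\approx0.752$ and $s^*\approx1.99$. The resulting sample sizes, up to factors $e^{o(T)}$, are as follows.

| Goal | Sample size |
|---|---|
| Consistency by weighting with known propensity scores | $1.125^T$ suffices |
| Uniform consistency with unknown propensity scores | threshold $\approx 2.12^T$ |
| Vanishing minimax error with the exponent of $(V^T/n)^{1/2}$, unknown propensity scores | threshold $\approx 7.3^T$ |

For comparison, the always-treated mean in a fair-coin trial can be estimated consistently once $n\gg2^T$.

## 6 Discussion

We have found the limiting minimax risk and the exact rate exponent for incremental effects in the saturated discrete model. Incremental interventions keep the weights moderate, but the weights must be learned at the histories the intervention visits. This cost is measured by a cross-entropy, which does not vanish as $\delta\to1$. Uniform consistency at a fixed $\delta\ne1$ beyond about $(\log n)/\kappa$ timepoints therefore requires further structure, such as limited memory or known propensity scores.

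There are several caveats. Our results are worst-case statements and do not conflict with the fixed-$T$ theory of Kennedy (2019). Theorem 2 determines exponents, and does not assert asymptotic normality or efficient constants. The cutoff $n_0$ was chosen to simplify the proofs and is too conservative for moderate samples. Finally, we have held $k$ and $\mathcal D$ fixed.

## 8 Appendix

Relabeling the treatments exchanges $\delta$ and $1/\delta$ and preserves the estimators, so we take $\delta\ge1$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $k$ and $\mathcal D$, except in Section 8.3, where they may depend on all quantities held fixed. We prove uniform statements along arbitrary sequences, passing to subsequences when convenient. For a Bernoulli parameter $\pi$, write $\pi[1]=\pi$ and $\pi[0]=1-\pi$.

### 8.1 Preliminary Lemmas

**Lemma 1.** *The maximizer $\pi^*$ is unique, and $x^*=\operatorname{logit}\pi^*$ satisfies $1-1/\delta\le-x^*\le\delta-1$. The bounds (1) hold. For all $\pi\in[0,1]$,*
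$$d(\pi):=\mathrm{CE}(q^*,\pi^*)-\mathrm{CE}\{q(\pi),\pi\}\ge\mathrm{KL}\{q(\pi)\|q^*\}.$$
*In particular, $\pi^*$ and $q^*$ are bounded away from 0 and 1, and $|x^*|\asymp\nu\asymp\theta$.*

*Proof.* Let $x=\operatorname{logit}\pi$, so that $\operatorname{logit}q=x+\theta$. The cross-entropy equals $\log(1+e^x)-xq$. Its derivative in $x$ is
$$\pi-q-xq(1-q)=-q(1-q)g(x),\qquad g(x)=x+(1-1/\delta)(\delta\pi+1-\pi).$$
Since $g'\ge1$, the function $g$ has a unique zero $x^*$, which is the maximizer and lies in the stated range. Moreover,
$$d(\pi)=\int_{x^*}^xq(1-q)g(u)\,du\ge\int_{x^*}^xq(1-q)(u-x^*)\,du=\mathrm{KL}\{q(\pi)\|q^*\},$$
where $\operatorname{logit}q=u+\theta$ inside the integrals. The endpoints $\pi\in\{0,1\}$ follow by continuity.

Taking $\pi=1/(1+\delta)$ gives the lower bound in (1). For the upper bound, use $\mathrm{CE}(q,\pi)\le\log2+\mathrm{KL}(q\|\pi)$. The derivative of this divergence in $\theta$ is $\theta q(1-q)\le\theta/4$, so it is at most $\theta^2/8$. ∎

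Let $P^*$ have independent uniform covariates and constant propensity score $\pi^*$, and let $Q^*$ be its intervention law. Under $Q^*$, the process $-\log P^*(G_t)$ is the random walk
$$I_t^*=\kappa t+|x^*|\sum_{j\le t}(A_j^*-q^*),\qquad A_j^*\ \text{iid Bernoulli}(q^*).$$
We extend it to all $t\geq 0$. Its increments are bounded below by a positive constant. Define
$$\tau^*(y)=\min\{t:I_t^*\ge y\},\qquad \omega=\theta\sqrt\ell+\ell^{1/4}.$$
For a general $P$, let $I_t=-\log P(G_t)$. The next lemma shows that no adaptive choice of $P$ makes histories rare appreciably faster than $P^*$ does.

**Lemma 2.** *(a) Let $y=\ell+o(\omega)$, $j\in\{0,1\}$, and $r^*=\{T-\tau^*(y)+j\}_+$. Then $\mathbb EF(r^*)=\rho+o(1)$. If $\theta>\ell^{-1/8}$, then also $\Pr(0<r^*<\ell^{1/3})\to0$ and $\frac12\Pr(r^*>0)=\rho+o(1)$.*

*(b) For large $n$ and every $T$ and $P$, a trajectory from $Q$ can be coupled with $I^*$ so that*
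$$\Pr\Big\{\max_{t\le T\wedge m}(I_t-I_t^*)>2\omega^{3/4}\Big\}\le\omega^{-1/12}.$$

*Proof.* (a) Note that $\{\tau^*(y)\le t\}=\{I_t^*\ge y\}$.

Suppose first that $\theta\ell^{1/4}$ is bounded away from zero, so that $\omega=O(\nu\sqrt\ell)$. The binomial central limit theorem at $t=\ell/\kappa+z\nu\sqrt{\ell/\kappa^3}+O(1)$ gives $\Pr(I_t^*\ge y)\to\Phi(z)$. Hence the Kolmogorov distance between $\tau^*(y)-j$ and $\tau$ tends to zero. The first claim follows because $F$ is bounded and monotone.

If $\theta>\ell^{-1/8}$, the standard deviation of $\tau$ is at least of order $\ell^{3/8}$, so $\Pr(0<r^*<\ell^{1/3})\to0$. Since $F(\ell^{1/3})\to1/2$ in this case, the last claim follows too.

It remains to treat $\theta\ell^{1/4}\to0$. By Chebyshev's inequality, both $\tau^*(y)$ and $\tau$ are $\ell/\kappa+O_{\Pr}(\omega)$. The first claim then follows from $\theta^2\omega\to0$ and
$$|F(r)-F(r')|\le\theta|r-r'|^{1/2}. \tag{2}$$

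(b) At time $t$, draw $X_t$ from $p=P(X_t=\cdot\mid G_{t-1})$. Use a single new uniform variable to draw both $A_t\sim\text{Bernoulli}(q_t)$ and $A_t^*\sim\text{Bernoulli}(q^*)$, where $q_t=q\{\pi_t(H_t)\}$. The increment of $I-I^*$ is
$$\eta_t=-\log\{kp(X_t)\}-\log\frac{\pi_t[A_t]}{\pi^*[A_t]}+|x^*|(A_t-A_t^*).$$
Given the past through time $t-1$, its mean is $-D_t$, where
$$D_t=\mathrm{KL}(p\,\|\,\text{uniform})+\sum_xp(x)\,d\{\pi_t(G_{t-1},x)\}\ge0.$$

We claim that its conditional second moment is at most $C(D_t+\theta^2\sqrt{D_t})$. Consider the three terms of $\eta_t$ in turn.

- On bounded sets of $u\ge0$ we have $u\log^2u\lesssim u\log u-u+1$. Taking $u=kp(x)$ bounds the second moment of the first term by a multiple of $D_t$.
- The derivatives of $\log\pi[a]$ and $\log q[a]$ in $\operatorname{logit}\pi$ are $a-\pi$ and $a-q$. They have the same constant sign, and $|a-\pi|\le\delta|a-q|$. So the second term is at most $\delta|\log(q_t[A_t]/q^*[A_t])|$ in absolute value. The preceding inequality and Lemma 1 bound its second moment by a multiple of $D_t$.
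- The third term has second moment $(x^*)^2\mathbb E|q_t-q^*|\lesssim\theta^2\sqrt{D_t}$, by Pinsker's inequality, Lemma 1 and Jensen's inequality.

This proves the claim. The inequality of Dubins and Savage (1965) states that a square-integrable martingale $M$ started at zero, with predictable quadratic variation $\langle M\rangle$, satisfies
$$\Pr(M_t\ge a\langle M\rangle_t+b\text{ for some }t)\le(1+ab)^{-1}\qquad(a,b>0).$$
Apply it to $M_t=\sum_{j\le t}(\eta_j+D_j)$ with $a=\omega^{-2/3}$ and $b=\omega^{3/4}$. For large $n$ we have $aC\le1/2$. Outside an event of probability at most $\omega^{-1/12}$, for all $t\le T\wedge m$,
$$I_t-I_t^*\le b+\sum_{j\le t}\big(aC\theta^2\sqrt{D_j}-D_j/2\big)\le b+\tfrac12ma^2C^2\theta^4=b+O(\omega^{2/3}).$$
The last step uses $m\theta^4\lesssim\omega^2$. ∎

We next study a block of $r\ge0$ timepoints at which nothing is learned. Let
$$B(r)=\sup_{P\in\mathcal P_r}\tfrac12\mathbb E_P|W_r-e^{-\theta^2r/8}|.$$

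For a matching construction, put $\beta=1+\lfloor\sqrt r\rfloor$ and draw $p\sim\text{Beta}(\beta,\beta)$. Given $p$, let the covariates be constant and the $r$ treatments be iid Bernoulli$(p)$, with sum $S$. Let $\operatorname{med}(S)$ be the median of the posterior $\text{Beta}(\beta+S,\beta+r-S)$.

Define the law $K_p^+$ by setting $Y=1\{p<\operatorname{med}(S)\}$, and define $K_p^-$ by using one minus this indicator. After averaging over $p$, the outcome is a fair coin given the treatments. Hence
$$\mathbb E_pK_p^+=\mathbb E_pK_p^-. \tag{3}$$
Put $\Delta(r)=\mathbb E_p\{\psi_{K_p^+}(\delta)-\psi_{K_p^-}(\delta)\}$.

**Lemma 3.** *We have $0\le\Delta(r)\le1$ and $\Delta(0)=0$. Along any sequence with $\theta\to0$ or $r\to\infty$,*
$$B(r)\le F(r)+o(1),\qquad \Delta(r)\ge2F(r)-o(1).$$

The first bound is analogous to central limit theorems for composition in differential privacy (Dong, Roth and Su, 2022).

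*Proof.* Assume $\theta\sqrt r/2\to a\in[0,\infty]$, and put $c=e^{-\theta^2r/8}$.

*Bound on $B$.* If $a=\infty$, use $B(r)\le(1+c)/2$. Otherwise $\theta\to0$. Append timepoints with propensity score $1/2$ until $v=\sum_t\pi_t(1-\pi_t)$ lies in $[r/4,(r+1)/4]$. This takes at most $r$ extra steps. The extended weight $W'$ satisfies $\mathbb E|W_r-c|\le\mathbb E|W'-c|$, since the weights form a martingale.

Taylor expansion of the Bernoulli cumulant function gives
$$\log W'=\theta\sum_t(A_t-\pi_t)-\tfrac12\theta^2v\{1+O(\theta)\}.$$
The first term is a martingale with increments at most $\theta\to0$ and total conditional variance $\theta^2v\to a^2$. By the martingale central limit theorem, $W'$ converges in law to $e^{a\xi-a^2/2}$, with $\xi$ standard normal. Therefore
$$\mathbb E|W'-c|=1+c-2\mathbb E(W'\wedge c)\to\mathbb E\big|e^{a\xi-a^2/2}-e^{-a^2/2}\big|=2\Phi(a)-1.$$

*Bound on $\Delta$.* We have $\Delta(r)=2\Pr\{p<\operatorname{med}(S)\}-1$, where now $S\mid p\sim\text{Bin}\{r,q(p)\}$. This is zero if $\delta=1$ or $r=0$. It is nonnegative in general, because $q(p)\ge p$ and the median increases with $S$. That settles the case where $r$ is bounded and $\theta\to0$, so let $r\to\infty$.

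A binomial law with integer mean has that mean as its median (Kaas and Buhrman, 1980). The identity $\Pr\{\text{Beta}(i,j)\le x\}=\Pr\{\text{Bin}(i+j-1,x)\ge i\}$ therefore gives
$$\operatorname{med}(S)\ge\frac{\beta+S-1}{2\beta+r-1}.$$
So $p<\operatorname{med}(S)$ whenever $S-rp>\beta(2p-1)+1$. Since $p\to1/2$ in probability, the right side is $o_{\Pr}(\sqrt r)$.

If $a<\infty$, then $(S-rp)/\sqrt r$ converges in law to $N(a/2,1/4)$. If $a=\infty$, it diverges in probability, because $q(p)-p\gtrsim\theta$ for $p\in[1/4,3/4]$. In both cases $\liminf\Pr\{p<\operatorname{med}(S)\}\ge\Phi(a)$. ∎

### 8.2 Proof of Theorem 1

The upper bound follows from Theorem 3(a), proved in Section 8.4. For the lower bound, put $L=\lceil\ell\rceil$ and $y=\log(4nL^4)$.

**Step 1: random sizes and signs.** Let $u_i=L^2i^2$ for $1\le i\le L$. Let $\lambda_i=\prod_{j\ne i}(u_j-1)/(u_j-u_i)$ be the Lagrange coefficients for evaluating a polynomial at 1 from its values at these points. Then
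$$|\lambda_i|\le\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(L!)^2}{(L-i)!(L+i)!}\le2.$$

Let $\mu$ be the signed measure with mass 1 at the point 1 and mass $-\lambda_i/u_i^2$ at $u_i$. Interpolation is exact in degree less than $L$, so $\int u^jd\mu=0$ for $2\le j\le L+1$. Draw $U$ from $|\mu|$ normalized, and let $\varepsilon$ be the sign of $\mu$ at $U$. Then $1\le U\le L^4$, we have $\varepsilon=1$ whenever $U=1$, and
$$\mathbb E(\varepsilon U^j)=0\quad(2\le j\le L+1),\qquad \mathbb E\{U1(U>1)\}\le\sum_i\frac2{u_i}\le\frac4{L^2}. \tag{4}$$

**Step 2: two priors.** Stop a trajectory at the first time that $P^*(G_t)\le e^{-y}$, or at time $T$ if that comes first. Let $\mathcal S$ be the set of stopped histories. For $g\in\mathcal S$, let $r(g)$ be the number of timepoints that remain. Call $g$ rare if $r(g)>0$. Rare histories satisfy $P^*(g)\le e^{-y}$.

Independently for each rare $g$, draw $(U_g,\varepsilon_g)$ as in Step 1. Also draw an independent $p_g$ from the beta prior for a block of length $r(g)$.

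Under hypothesis $\pm$, define a measure $M$ as follows. It gives a rare history $g$ mass $P^*(g)U_g$, and continues from $g$ according to $K_{p_g}^{\pm\varepsilon_g}$. It gives any other $g\in\mathcal S$ mass $P^*(g)$ and outcome zero. The total mass satisfies $|M|\ge1$, and we take $P=M/|M|\in\mathcal P_T$.

**Step 3: the priors are indistinguishable.** Suppose we observe a Poisson process with intensity $2nM$. With probability at least $1-e^{-n/4}$ it has at least $n$ points, from which we can extract $n$ iid draws from $P$. So this experiment has minimax risk at most $R+e^{-n/4}$.

Under either prior mixture, the observations below different stopped histories are independent. Fix a rare $g$ and put $\zeta=2nP^*(g)$, so that $2\zeta L^4\le1$. On the event that $j$ continuations are observed at $g$, the difference between the two mixture laws is
$$\mathbb E\Big\{\varepsilon e^{-\zeta U}\frac{(\zeta U)^j}{j!}\Big\}\ \Big\{\mathbb E_p(K_p^+)^{\otimes j}-\mathbb E_p(K_p^-)^{\otimes j}\Big\}.$$

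The second factor vanishes for $j=0$, and for $j=1$ by (3). Expanding the exponential and using (4), the total variation distance at $g$ is at most
$$\sum_{j\ge2}\sum_{i\ge0}\frac{\zeta^{i+j}|\mathbb E(\varepsilon U^{i+j})|}{i!\,j!}\le\sum_{j\ge L+2}\frac{(2\zeta L^4)^j}{j!}\le\frac{2\zeta L^4}{(L+1)!}.$$
Summing over $g$, the distance between the full mixtures is at most $4nL^4/(L+1)!=o(1)$.

An estimator with values in $[0,1]$ therefore has nearly the same mean under both mixtures. By the triangle inequality,
$$\mathbb E_+\psi_P-\mathbb E_-\psi_P\le2R+o(1). \tag{5}$$

**Step 4: the effects are separated.** For $g\in\mathcal S$, the probability $Q(g)$ depends only on the sizes $(U_{g'})$. Hence
$$\mathbb E_+\psi_P-\mathbb E_-\psi_P=\mathbb E\sum_{g\text{ rare}}Q(g)\,\varepsilon_g\,\Delta\{r(g)\}. \tag{6}$$

The random sizes alter the earlier propensity scores, so we must compare $Q$ with $Q^*$. Let $v$ be a value of some $G_t$, possibly the empty history, at which stopping has not yet occurred. Write $M(v)=P^*(v)\{1+\chi(v)\}$. By (4), $\chi(v)\ge0$ and $\mathbb E\chi(v)\le4/L^2$.

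Since $M(v,x,a)\ge P^*(v,x,a)$, the laws of the next pair $(X,A)$ given $v$ under $P$ and $P^*$ are within $\chi(v)$ in total variation. The intervention transforms the two probabilities $(p_0,p_1)$ of $(x,0)$ and $(x,1)$ into
$$\frac{p_0+p_1}{p_0+\delta p_1}\,(p_0,\ \delta p_1).$$
This map has bounded derivatives, so the corresponding laws under $Q$ and $Q^*$ are within $O\{\chi(v)\}$.

Coupling the two processes one step at a time gives
$$\mathbb E\sum_{g\in\mathcal S}|Q(g)-Q^*(g)|\lesssim\sum_vQ^*(v)\,\mathbb E\chi(v)\le\frac{4\,\mathbb E\tau^*(y)}{L^2}\lesssim\frac1L .$$
Also $\Pr(\varepsilon_g=-1)\le4/L^2$. Combining these facts with (5) and (6),
$$R\ge\tfrac12\mathbb E\,\Delta[\{T-\tau^*(y)\}_+]-o(1).$$

If $\theta\to0$, Lemma 3 applies uniformly in $r$. If $\theta$ is bounded away from zero, Lemma 2(a) lets us discard $0<r<\ell^{1/3}$, and Lemma 3 applies to the larger values. Either way, we may replace $\Delta/2$ by $F$. Since $y=\ell+o(\omega)$, Lemma 2(a) gives $R\ge\rho-o(1)$. ∎

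**Proofs of Corollaries 1–2 and Proposition 2.** For fixed $\delta\ne1$, we have $F(r)\to1/2$ as $r\to\infty$, and the variance of $\tau$ diverges. Hence $\rho=\frac12\Pr(\tau<T)+o(1)$, which is Corollary 1.

By (1), $\tau=\log_{2k}n+O_{\Pr}(\theta^2\ell+\theta\sqrt\ell)$. Corollary 2 now follows from (2).

If $T/\ell\to\infty$, then $\tau/T\to0$ in probability, so $\rho=F(T)+o(1)$. The estimator in Proposition 2 has standard deviation at most $n^{-1/2}$. Its absolute bias is
$$|\mathbb E_P\{(W_T-e^{-\theta^2T/8})(Y-\tfrac12)\}|\le B(T)\le F(T)+o(1),$$
by Lemma 3. ∎

### 8.3 Proof of Theorem 2

The upper bound on the risk is Theorem 3(b). Here we prove the claims about the constants and the two lower bounds.

**The constants.** We can write
$$\Lambda(\lambda)=\lambda\log k+\sup_\pi\log\sum_aq[a]\,\pi[a]^{-\lambda}.$$
Thus $\Lambda$ is convex and lower semicontinuous, with $\Lambda(0)=0$. Jensen's inequality gives $\Lambda(\lambda)\ge\lambda\kappa$. Since $q[a]\le\delta\pi[a]$, Taylor expansion at $\lambda=0$ is uniform in $\pi$ and gives $\Lambda(\lambda)=\lambda\kappa+O(\lambda^2)$. Hence $\Lambda^*(s)=0$ for $s\le\kappa$, and $\Lambda^*(s)>0$ otherwise.

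At $\pi=1/(1+\delta)$ we have $(\sum_aq[a]\pi[a]^{-1/2})^2>\sum_aq[a]^2/\pi[a]=V$, so $2\Lambda(\frac12)>\log V$. Convexity gives $\Lambda(\lambda)\ge2\lambda\Lambda(\frac12)$ for $\lambda\ge\frac12$. Therefore
$$s^*\ge2\Lambda(\tfrac12)+\{2\Lambda(\tfrac12)-\log V\}>\max(\kappa,\log V).$$
Taking $\lambda=1$, where $\Lambda(1)=\log\{k(1+\delta)\}$, gives $s^*\le\log(4k^2\delta)$.

Now suppose $V<e^\kappa$ and $\log V<s<s^*$. The supremum defining $\Lambda^*(s)$ is attained at some $\lambda$. If $\lambda>1/2$, its value is below $(s-\log V)/2$ by the definition of $s^*$. If $\lambda\le1/2$, its value is at most $(s-\kappa)_+/2<(s-\log V)/2$.

**Lemma 4.** *Fix $\delta\ne1$, $\epsilon>0$ and an open interval $\Pi\subset(0,1)$. Fix any law of $H_T$, and let $\mathcal B=\{h:P(H_T=h)\le n^{-1-\epsilon}\}$. Consider the submodel with this law of $H_T$, with $\pi_T$ taking values in $\Pi$, and with $Y=A_T$. For large $n$, its minimax risk is at least $c\,Q(H_T\in\mathcal B)$, where $c=c(\delta,\epsilon,\Pi)>0$.*

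*Proof.* Fix an integer $L>1/\epsilon$. The derivative of $q$ of order $L+1$ never vanishes, so its divided difference at $L+2$ points of $\Pi$ is nonzero. Normalize the positive and negative parts of the divided-difference coefficients. This gives two probability laws on $\Pi$ with equal moments through order $L$, whose means of $q$ differ by some $\gamma>0$.

Draw $\pi_T(h)$ independently for $h\in\mathcal B$ from one of these two laws, and fix it elsewhere. Given the sampled histories, the two mixtures agree unless some $h\in\mathcal B$ is sampled more than $L$ times. That event has probability at most
$$\sum_{h\in\mathcal B}\{nP(h)\}^{L+1}\le n^{1-\epsilon L}\to0.$$

The target lies in a known interval of length $Q(H_T\in\mathcal B)$, to which we may truncate any estimator. Its two prior means differ by $\gamma Q(H_T\in\mathcal B)$. The argument for (5) now bounds twice the risk below by $\{\gamma-o(1)\}Q(H_T\in\mathcal B)$. ∎

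Proposition 1 follows by taking the law of $H_T$ from $P^*$ and choosing $\epsilon$ with $(1+\epsilon)s<\kappa$. The law of large numbers then gives $Q(H_T\in\mathcal B)\to1$.

**Lower bound from rare histories.** Let $\mathcal C$ be the convex hull of the points
$$\big(\mathrm{KL}\{f\|q(\pi)\},\ \log k+\mathrm{CE}(f,\pi)\big),\qquad 0<f,\pi<1.$$
By the Gibbs variational formula, $\sup_{(d,z)\in\mathcal C}(\lambda z-d)=\Lambda(\lambda)$ for $0\le\lambda\le1$. For $\lambda>1$ the supremum is infinite, as is seen by letting $\pi\to0$.

The coordinate $z$ is unbounded on $\mathcal C$, so Slater's condition holds and Lagrange duality gives
$$\inf\{d:(d,z)\in\mathcal C,\ z\ge s\}=\Lambda^*(s).$$
Mixing in a strictly feasible point shows that the infimum is unchanged if we require $z>s$.

Take such a point $(d,z)$, written as a finite convex combination with weights $v_i$ and parameters $(f_i,\pi_i)$. Split the first $T-1$ timepoints into blocks of lengths $v_iT+O(1)$. Use propensity score $\pi_i$ in block $i$, and uniform covariates throughout.

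Consider the histories with a prescribed number $f_iv_iT+O(1)$ of treatments in each block $i$. Each has $P$-probability $e^{-Tz+O(1)}$, which is at most $n^{-1-\epsilon}$ for some $\epsilon>0$. By Stirling's formula, their total $Q$-probability is $e^{-Td+o(T)}$. Applying Lemma 4 and optimizing over $(d,z)$ gives $R\ge e^{-T\Lambda^*(s)+o(T)}$.

**Lower bound from outcome noise.** Let $s>s^*$. Take the constant propensity score $\pi=1/(1+\delta)$, so that $q=1/2$, and put $f=\delta/(1+\delta)$. Since $f[a]=q[a]^2/(V\pi[a])$,
$$\log V=\mathrm{KL}(f\|\pi)-2\,\mathrm{KL}(f\|q).$$
The variational formula gives $\Lambda(\lambda)\ge\lambda\,\mathrm{KL}(f\|\pi)-\mathrm{KL}(f\|q)$. Hence $s^*\ge\mathrm{KL}(f\|\pi)$.

Let $\mathcal A=\{\sum_tA_t=\lfloor fT\rfloor\}$. By Stirling's formula, $nP(\mathcal A)\to\infty$ and $Q(\mathcal A)^2/P(\mathcal A)=V^Te^{o(T)}$. Compare the two laws with $Y\sim\text{Bernoulli}(\frac12\pm\eta1_{\mathcal A})$ given the history, where $\eta=\{nP(\mathcal A)\}^{-1/2}/8$. The divergence between the two samples is at most $1/4$. Le Cam's two-point bound gives
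$$R\gtrsim\eta\,Q(\mathcal A)=(V^T/n)^{1/2}e^{o(T)}.\qquad ∎$$

### 8.4 Proof of Theorem 3

Let $\mathcal E$ be the event that, for every $t\le T\wedge m$ and every value $h$ of $H_t$, both of the following hold:

- If $N(h)\ge n_0$, then $|\hat\pi_t(h)-\pi_t(h)|\le\ell^{-2}$ and $n_1P(h)\ge n_0/2$.
- If $n_1P(h)\ge2n_0$, then $N(h)\ge n_0$.

There are $n^{O(1)}$ such histories. The Hoeffding and Chernoff bounds give $\Pr(\mathcal E^c)\le e^{-\ell^2}$ for large $n$. Since $\sup_\delta|\hat\psi(\delta)|\le n^{O(1)}$ always, the event $\mathcal E^c$ contributes at most $e^{-\ell^2/2}$ to the risks below.

Condition on a first half-sample in $\mathcal E$. For $t\le T\wedge m$, the event $\{J\ge t\}=\{N(H_t)\ge n_0\}$ is determined by $H_t$, so $\mathbb E_PW_J=1$. When $J\ge1$, we have $W_J\le\delta\,Q(H_J)/P(H_J)\lesssim n/n_0$. Thus, uniformly over $\delta\in\mathcal D$,
$$\hat W/W_J=1+O(1/\ell),\qquad \mathbb E_P\hat W^2\lesssim n/n_0. \tag{7}$$

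**Part (a).** For $0\le j\le m$, let
$$\Xi_j(\delta)=(\mathbb P_n-P)\{1(J=j)\hat W(Y-\tfrac12)\}.$$
We have $|\partial\hat W/\partial\log\delta|\le m\hat W$. Bound the supremum of $|\Xi_j|$ by its value at one point plus the integral of its absolute derivative. By (7), this gives $\mathbb E\sup_\delta|\Xi_j(\delta)|\lesssim m/\sqrt{n_0}$. Since $0\le c_r\le1$, the expected supremum of the sampling error is $O(m^2/\sqrt{n_0})=O(1/\ell)$.

By (7) again, the conditional bias is, up to $O(1/\ell)$,
$$\mathbb E_P\{W_J(c_{T-J}-W_T/W_J)(Y-\tfrac12)\}.$$
For $j<T$, the event $\{J=j\}$ is determined by $H_{j+1}$. Given $H_{j+1}$, the ratio $W_T/W_j$ is the weight of a study with $T-j$ timepoints. So the absolute bias is bounded, up to $O(1/\ell)$, as follows.

- If $\theta\le\ell^{-1/8}$, it is at most $\mathbb E_QB(T-J)\le\mathbb E_QF(T-J)+o(1)$, by Lemma 3.
- If $\theta>\ell^{-1/8}$, it is at most $\frac12Q(J<T)$.

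Let $y_0=\log\{n_1/(2n_0)\}$ and $y=y_0-2\omega^{3/4}=\ell+o(\omega)$. On $\mathcal E$, if $t\le T\wedge m$ and $I_t\le y_0$, then $J\ge t$. Also $\tau^*(y)\le m$ with probability tending to one, because $\kappa\ge\log2>1/3$. Under the coupling of Lemma 2(b), it follows that
$$T-J\le\{T-\tau^*(y)+1\}_+$$
with probability $1-o(1)$. By Lemma 2(a), both bias bounds are at most $\rho+o(1)$. This holds uniformly over $T$, $P$, $\delta$ and first half-samples in $\mathcal E$, which proves (a).

**Part (b).** If $s\le\kappa$, part (a) shows that the risk is bounded, which suffices. Let $s>\kappa$. For large $n$ we have $m\ge T$ and $c_r=1(r=0)$. With $h$ ranging over values of $H_t$, define
$$\Gamma_1=\max_{t\le T}\sum_hQ(h)\Big\{1\wedge\frac1{nP(h)}\Big\},\qquad \Gamma_2^2=\max_{t\le T}\sum_hQ(h)^2\Big\{1\wedge\frac1{nP(h)}\Big\}.$$
We first show that
$$\mathbb E_P|\hat\psi-\psi_P|\lesssim\ell^6(\Gamma_1+\Gamma_2)+e^{-\ell^2/2}. \tag{8}$$

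On $\mathcal E$, the event $J=T$ implies $nP(H_T)\ge1$ and $\hat W\lesssim Q(H_T)/P(H_T)$. The conditional variance of $\hat\psi$ is therefore $O(\Gamma_2^2)$. Also
$$Q(J<T)\le Q\{n_1P(H_T)<2n_0\}\lesssim n_0\Gamma_1.$$
So the conditional bias is
$$\mathbb E_Q\{(\hat W/W_J-1)(Y-\tfrac12)\}+O(n_0\Gamma_1).$$

Put $e_t(h)=1\{N(h)\ge n_0\}\{\hat\pi_t(h)-\pi_t(h)\}$ and $\gamma_t=(\delta-1)/(\delta\pi_t+1-\pi_t)$. On $\mathcal E$ we have $\sum_t|e_t|=o(1)$, so
$$\hat W/W_J=\prod_t(1+\gamma_te_t)^{-1}=1-\sum_t\gamma_te_t+O\Big(T\sum_te_t^2\Big).$$

The linear term contributes $\sum_t\sum_hQ(h)b_t(h)e_t(h)$ to the bias, where the coefficients $b_t(h)=-\gamma_t(h)\mathbb E_Q(Y-\frac12\mid H_t=h)$ are bounded and nonrandom. We now take expectations over the first half-sample, without conditioning on $\mathcal E$. Given its time-$t$ histories, the $e_t(h)$ are independent and centered. Moreover,
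$$\mathbb Ee_t(h)^2\le\mathbb E\frac{2}{N(h)+1}\lesssim1\wedge\frac1{nP(h)}.$$
The linear term thus has expected absolute value $O(T\Gamma_2)$, and the quadratic term contributes $O(T^2\Gamma_1)$. This proves (8).

It remains to bound $\Gamma_1$ and $\Gamma_2$. For $0\le\lambda\le1$ and any law $p$ on $k$ points, $\sum_xp(x)^{1-\lambda}\le k^\lambda$. Conditioning one step at a time then gives
$$\sum_hQ(h)\{nP(h)\}^{-\lambda}\le k\,n^{-\lambda}e^{T\Lambda(\lambda)}=e^{-T\{\lambda s-\Lambda(\lambda)\}+o(T)}. \tag{9}$$
Since $1\wedge u^{-1}\le u^{-\lambda}$, we obtain $\Gamma_1\le e^{-T\Lambda^*(s)+o(T)}$. We also have $\Gamma_2^2\le V^T/n$.

If $s>s^*$, the definition of $s^*$ gives $\Lambda^*(s)\ge(s-\log V)/2$. The result follows from (8).

If $s\le s^*$, we show that the right side of (9) bounds $\Gamma_2$ for every $\lambda\in[0,1]$. For $\lambda\le1/2$, bound the Euclidean norm by the sum and use $(1\wedge u^{-1})^{1/2}\le u^{-\lambda}$. For $\lambda>1/2$, use $\Gamma_2^2\le V^T/n$ together with $(s-\log V)/2\ge\lambda s-\Lambda(\lambda)$, which holds because $s\le s^*$. Hence $\Gamma_2\le e^{-T\Lambda^*(s)+o(T)}$, and (8) completes the proof. ∎
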